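# The Banach spaces on which lower-semicontinuous adequate functions are essentially strictly convex

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $J$ on a Banach space $X$ is adequate if its conjugate is subdifferentiable exactly on a nonempty open set, and $J-y$ has a unique minimizer for each linear form $y$ in that set. Volle and Hiriart-Urruty showed that a weakly lower-semicontinuous adequate function on a reflexive space is essentially strictly convex. We determine the spaces on which norm lower-semicontinuity suffices. Every norm lower-semicontinuous adequate function on $X$ is essentially strictly convex if and only if, in each weakly compact convex subset of $X$, the points of weak-to-norm continuity are norm dense. When this condition fails, we construct a nonconvex lower-semicontinuous function with bounded domain, all of whose tilts have exactly one minimizer. Along the way we show that, on any Banach space, a weakly lower-semicontinuous function is adequate if and only if it is essentially strictly convex and one of its tilts has weakly compact sublevel sets.

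**Keywords:** Adequate function, essentially strictly convex function, point of continuity, weakly compact set, closed convex relaxation, proximal set-valued mapping.

## 1. The setting and the earlier results

Let $X$ be a real Banach space, viewed as a subspace of $X^{**}$, and let $J:X\to\mathbb R\cup\{+\infty\}$ be proper. Lower-semicontinuity (lsc) refers to the norm unless we say "weakly". We write $J^*$ for the conjugate of $J$, $J^{**}$ for its biconjugate on $X$, and $\tilde J$ for the conjugate of $J^*$ on all of $X^{**}$. If $J^*$ is proper, then $\operatorname{epi}\tilde J$ is the weak* closure of $\operatorname{epi}J^{**}$. The subdifferential $\partial J^*$ takes its values in $X^{**}$, and
$$MJ(y):=\operatorname{argmin}(J-y)=(\partial J)^{-1}(y)\subset\partial J^*(y),\qquad y\in X^*.$$

Following [VH] and [VZ], $J$ is *adequate* if $\operatorname{dom}MJ=\operatorname{dom}\partial J^*$ is nonempty and open, and $MJ$ is single-valued there. This set is then $\operatorname{int}\operatorname{dom}J^*$. In particular, $J$ is adequate if each tilt $J-y$, $y\in X^*$, has exactly one minimizer.

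Following [BBC], a proper convex lsc function $J$ is *essentially strictly convex* if it is strictly convex on the convex subsets of $\operatorname{dom}\partial J$ and $MJ$ is locally bounded on its domain.

**Theorem A** ([VH, Theorem 1]). *If $X$ is reflexive and $J$ is weakly lsc, then $J$ is adequate if and only if it is essentially strictly convex.*

Saint Raymond [SR] proved, on any Banach space, that a weakly lsc function is convex when *all* its tilts have a unique minimizer. Versions for locally convex spaces, again under weak lower-semicontinuity or compactness assumptions, are in [CHP] and [RS]. For norm lsc functions, Volle and Zălinescu [VZ] obtained convexity by requiring the minima to be strong; see also [VHZ].

Some restriction is needed. Bardamov and Skvortsov [BS] recently found a nonconvex Tchebychev set $A$ in every infinite-dimensional Hilbert space. With $i_A$ its indicator function, $\frac12\|\cdot\|^2+i_A$ is lsc, adequate and not convex.

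Our main result, Theorem 2, identifies the spaces on which no such example exists. Recall that $x\in K$ is a *point of continuity* of $K$ if the identity from $(K,\text{weak})$ to $(K,\text{norm})$ is continuous at $x$.

**Definition.** The space $X$ has *property* (D) if, for every weakly compact convex set $K\subset X$, the points of continuity of $K$ are norm dense in $K$.

We first need a substitute for reflexivity. The next statement is a local form of James's theorem, of the kind treated by Moors and White [MW, Section 4]. We claim no novelty for it and include a proof, which follows the method of James and Pryce [Pr].

**Proposition 1.** *If $MJ(y)\ne\emptyset$ for all $y$ in a neighborhood of $y_0$, then $\partial J^*(y_0)\subset X$.*

**Proof.** We may assume $y_0=0$ and $\inf J=0$. Choose $\rho>0$ such that, on $2\rho B_{X^*}$, $J^*$ is Lipschitz and $MJ$ has nonempty values. Suppose that $\xi\in\partial J^*(0)\setminus X$, and fix $0<\theta<\rho\operatorname{dist}(\xi,X)$.

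Since $\tilde J(\xi)=0$, the point $\xi$ is in the weak* closure of each set $\{J^{**}\le1/n\}$. We can therefore choose alternately $f_n\in\rho B_{X^*}$ and $x_n\in X$ with
$$\langle f_n,x_i\rangle=0\ \ (i<n),\qquad \langle f_n,\xi\rangle>\theta,\qquad J^{**}(x_n)\le 1/n,\qquad \langle f_i,x_n\rangle>\theta\ \ (i\le n).$$
The sequence $(x_n)$ is bounded, because $J^*$ is bounded near $0$. Put $C=\overline{\operatorname{co}}\{f_n\}$. For an infinite set $N\subset\mathbb N$, let $L_N$ be the set of $f\in X^*$ with $\liminf_N f_n\le f\le\limsup_N f_n$ pointwise. Such an $f$ vanishes at every $x_n$, so
$$J^*(h-f)\ge\theta\qquad(h\in C,\ f\in L_N).\tag{1}$$

We claim that, for some $N$, the left-hand side of (1) does not depend on $f\in L_N$. It lies between the finite numbers
$$q_N(h)=\sup_X\big(h-\limsup\nolimits_N f_n-J\big)\quad\text{and}\quad p_N(h)=\sup_X\big(h-\liminf\nolimits_N f_n-J\big).$$
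Let $(h^l)$ run through a countable dense subset of $C$, each element infinitely often, and put $N_1=\mathbb N$. Given $N_l$, choose $u_l$ realizing $p_{N_l}(h^l)$ within $1/l$. Then choose $N_{l+1}\subset N_l$ along which $\langle f_n,u_l\rangle$ tends to its lower limit over $N_l$. A diagonal set $N$ satisfies
$$q_N(h^l)\ge p_{N_l}(h^l)-1/l\ge p_N(h^l)-1/l .$$
Hence $p_N=q_N$ on a dense subset of $C$, and the claim follows from the continuity of $J^*$. Denote the common value in (1) by $p(h)$.

Let $C_n=\overline{\operatorname{co}}\{f_i:i\in N,\ i\ge n\}$. Choose successively $h_n\in C_n$ minimizing
$$h\mapsto p\Big(\sum_{i<n}2^{-i}h_i+2^{1-n}h\Big)$$
over $C_n$ within $\theta4^{-n}$. Put $T_n=\sum_{i\ge n}2^{n-1-i}h_i\in C_n$. Let $f$ be a weak* cluster point of $(T_n)$, so that $f\in L_N$, and take $x\in MJ(T_1-f)$.

We have $T_1=\sum_{i<n}2^{-i}h_i+2^{1-n}T_n$. The subgradient inequality and the choice of $h_n$ thus give $2^{1-n}\langle h_n-T_n,x\rangle\le\theta4^{-n}$. Since $h_n-T_n=T_n-T_{n+1}$, summing yields $\langle T_1-T_n,x\rangle\le\theta/2$ for all $n$. Therefore
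$$J^*(T_1-f)=\langle T_1-f,x\rangle-J(x)\le\theta/2,$$
contrary to (1). □

## 2. Adequacy and essential strict convexity without reflexivity

**Proposition 2.** *If $J$ is adequate and $y\in\operatorname{dom}MJ$, then the sublevel sets of $J^{**}-y$ are weakly compact.*

**Proof.** By Proposition 1, the range of $\partial J^*$ lies in $X$. By the Brøndsted–Rockafellar theorem [BR], applied to $J^*$, this range is norm dense in $\operatorname{dom}\tilde J$. So $\operatorname{dom}\tilde J\subset X$. The sublevel sets of $\tilde J-y$ are weak* closed, and they are bounded because $J^*$ is continuous at $y$. Being contained in $X$, they are weakly compact. □

The next step uses two classical results. A minimum is called *strong* if all minimizing sequences converge in norm to the minimizer.

**Theorem B** (Stegall [St]). *Let $\Phi$ be a bounded lsc function on a nonempty weakly compact convex set $C$. There are $x^*\in X^*$ of arbitrarily small norm such that $\Phi-x^*$ has a strong minimum on $C$.*

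**Theorem C** (Dubins [Du]). *An extreme point of the intersection of a weakly compact convex set $F$ with $d$ closed hyperplanes is a convex combination of at most $d+1$ extreme points of $F$.*

**Proposition 3.** *The weakly lsc hull of an lsc adequate function $J$ is $J^{**}$.*

**Proof.** After a tilt and the addition of a constant, $0\in\operatorname{dom}MJ$ and $\inf J=0$. Write $\varphi=J^{**}$.

*Step 1.* Let $y\in\operatorname{dom}MJ$ and $F=\operatorname{argmin}(\varphi-y)$. We show that each extreme point $a$ of $F$ is the weak limit of a net $(b_\nu)$ with $J(b_\nu)\to\varphi(a)$.

The points with this property form the weakly compact set
$$M=\bigcap_{\varepsilon>0}\overline{\{J-y\le-J^*(y)+\varepsilon\}}^{\,w}\subset F.$$
Given $v\in X^*$, take $x_t\in MJ(y+tv)$ for small $t>0$. These points are bounded and minimize $J-y$ in the limit $t\to0$. By Proposition 2 they have a weak cluster point in $M$. Monotonicity of $\partial J^*$ gives $\langle v,x_t\rangle\ge\max_Fv$. Hence $F=\overline{\operatorname{co}}M$, and Milman's theorem puts the extreme points of $F$ in $M$.

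*Step 2.* Fix $x_0\in\operatorname{dom}\varphi$, forms $e_1,\dots,e_d\in X^*$ and $0<\varepsilon<1$. Set
$$\Phi=\varphi+\sum_i\langle e_i,\cdot-x_0\rangle^2,\qquad C=\{\Phi\le\inf\Phi+1\}.$$
Theorem B gives $x^*$, with $|x^*|\le\varepsilon/4$ on $C$, such that $\Phi-x^*$ has a strong minimum on $C$ at some $x_1$. Then $\Phi(x_1)\le\inf\Phi+\varepsilon/2$.

This minimum is strong on $X$. Indeed, if $x\in\operatorname{dom}\Phi\setminus C$, the segment $[x_1,x]$ contains a point where $\Phi=\inf\Phi+1$. There $\Phi-x^*$ exceeds its value at $x_1$ by at least $1-\varepsilon$, and by convexity it does so at $x$ too.

The form $y=x^*-2\sum_i\langle e_i,x_1-x_0\rangle e_i$ belongs to $\partial\varphi(x_1)$. Thus $y\in\operatorname{dom}\partial J^*=\operatorname{dom}MJ$, and $x_1\in F=\operatorname{argmin}(\varphi-y)$. Any point of $F$ at which all the $e_i$ take the same values as at $x_1$ minimizes $\Phi-x^*$, so it equals $x_1$. By Theorem C, $x_1=\sum_l\lambda_la_l$ is a finite convex combination of extreme points of $F$, with all $\lambda_l>0$.

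Fix $l$, and let $(b_\nu)$ be the net given by Step 1 for $a_l$. The points $x_\nu=x_1+\lambda_l(b_\nu-a_l)$ tend weakly to $x_1$. Since $\varphi$ is convex, and affine on $F$, we have $\limsup\varphi(x_\nu)\le\varphi(x_1)$. So $(x_\nu)$ is minimizing for $\Phi-x^*$, and $b_\nu\to a_l$ in norm. As $J$ is lsc, $J(a_l)=\varphi(a_l)$, that is, $a_l\in MJ(y)$.

By uniqueness, all the $a_l$ equal $x_1$. Consequently
$$J(x_1)+\sum_i\langle e_i,x_1-x_0\rangle^2=\Phi(x_1)\le\varphi(x_0)+\varepsilon .$$
Since $J\ge0$ and the $e_i$ can be multiplied by arbitrarily large constants, the weakly lsc hull of $J$ is at most $\varphi(x_0)$ at $x_0$. The reverse inequality is clear. □

**Theorem 1.** *A proper weakly lsc function $J$ on a Banach space is adequate if and only if it is essentially strictly convex and some tilt $J-y_0$ has weakly compact sublevel sets.*

**Proof.** (Necessity) Propositions 2 and 3 give the convexity and the compactness. The mapping $MJ\subset\partial J^*$ is locally bounded on $\operatorname{int}\operatorname{dom}J^*$. If $J$ were affine on a nondegenerate segment in $\operatorname{dom}\partial J$, a subgradient at the midpoint would give a tilt with several minimizers.

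(Sufficiency) The compactness assumption makes $\operatorname{epi}J$ weak* closed in $X^{**}\times\mathbb R$, so $\partial J^*=MJ$. It also gives $y_0\in\operatorname{int}\operatorname{dom}J^*$. At a boundary point of $\operatorname{dom}J^*$ the normal cone is then nontrivial, so $\partial J^*$ is empty or unbounded there. Local boundedness of $MJ$ excludes the second case. Hence $\operatorname{dom}MJ=\operatorname{dom}\partial J^*=\operatorname{int}\operatorname{dom}J^*$. Finally, $J$ is affine on the convex set $MJ(y)\subset\operatorname{dom}\partial J$, which therefore has at most one point. □

In a reflexive space, essential strict convexity implies the compactness condition, by [BBC, Theorems 5.4 and 5.6]. Thus Theorem 1 contains Theorem A. We come to the main result.

**Theorem 2.** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ has property (D);*

*(ii) every lsc adequate function on $X$ is essentially strictly convex;*

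*(iii) every proper lsc function on $X$ with bounded domain, each of whose tilts has exactly one minimizer, is convex.*

*When they hold, Theorem 1 is valid on $X$ with "lsc" in place of "weakly lsc".*

**Proof.** (i)⇒(ii). Normalize $J$ as in the proof of Proposition 3. For $c>0$, the closed set $S=\{J\le c\}$ lies in the weakly compact convex set $K=\{J^{**}\le c\}$. By Proposition 3, the weak closure of $S$ contains $\{J^{**}<c\}$, which is dense in $K$. So $S$ is weakly dense in $K$. Being norm closed, $S$ contains every point of continuity of $K$, and (D) gives $S=K$. Thus $J=J^{**}$, and Theorem 1 applies. This also proves the last assertion.

(ii)⇒(iii) is immediate, and (iii)⇒(i) is Proposition 4 below. □

## 3. A nonconvex adequate function on every space failing (D)

**Proposition 4.** *If $X$ fails (D), there is a nonconvex proper lsc function on $X$, with bounded domain, each of whose tilts has exactly one minimizer.*

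We shall construct a convex function $g$ that is not differentiable at $0$, together with a selection of $\partial g$ that has a closed graph. Wherever a selection is discontinuous, we add a small term that prevents norm convergence. The discontinuities of that term are treated at later steps. This is modeled on the classical way of embedding a $G_\delta$ set as a closed subset of a product.

The first lemma, whose induction resembles that of Poulsen [Po], supplies displacements that cannot cancel one another.

**Lemma 1.** *If $X$ fails (D), there are $\delta>0$, a weakly compact convex set $W\ni0$ with separable closed linear span $E$, and sequences $z_m\in W$, $f_m\in B_{X^*}$, such that:*

*(W1) $f_m\to0$ pointwise on $E$, $\ f_m\ge-2^{-m}\delta$ on $W$, and $\langle f_m,z_m\rangle\ge\delta$;*

*(W2) each $w\in W$ with $\|w\|<1$ is the weak limit of a subsequence of $(z_m)$.*

**Proof.** Some weakly compact convex set $K$ has a nonempty, relatively norm open subset without points of continuity. That subset is covered by the closed sets
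$$\{x\in K:\text{ all relative weak neighborhoods of }x\text{ have diameter}\ge1/n\}.$$
Apply Baire's theorem, then translate and dilate. We may then assume that $0\in K$ and that, for some $\delta>0$, every relative weak neighborhood of every $p\in K$ with $\|p\|<1$ contains a point $z$ with $\|z-p\|\ge5\delta$.

List the finitely supported rational probability vectors as $\lambda^1,\lambda^2,\dots$, each infinitely often, with $\lambda^m$ supported in $\{0,\dots,m-1\}$. Put $z_0=0$. Suppose that $z_i$ and $f_i$ have been chosen for $i<m$, and let $E_m=\operatorname{span}\{z_i:i<m\}$. Take a finite set $N_m\subset B_{X^*}$, containing the earlier sets $N_i$ and forms $f_i$, such that $\max_{f\in N_m}|\langle f,e\rangle|\ge\|e\|/2$ on $E_m$.

Let $p_m=\sum_i\lambda^m_iz_i$ if this vector has norm less than $1$, and $p_m=0$ otherwise. Choose $z_m\in K$ with
$$\|z_m-p_m\|\ge5\delta,\qquad|\langle f,z_m-p_m\rangle|\le2^{-m}\delta\quad(f\in N_m).$$
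For $e\in E_m$,
$$\|z_m-p_m-e\|\ge\max\{5\delta-\|e\|,\ \|e\|/2-\delta\}\ge\delta .$$
So there is $f_m\in B_{X^*}$ that vanishes on $E_m$ and satisfies $\langle f_m,z_m\rangle\ge\delta$.

Put $W=\overline{\operatorname{co}}\{z_m:m\ge0\}$. For $n>m$ we have $\langle f_m,z_n\rangle\ge\min_{i<n}\langle f_m,z_i\rangle-2^{-n}\delta$, and (W1) follows by induction. Every weak cluster point of $(z_m-p_m)$ lies in $E$ and is annihilated by $\bigcup N_m$, so it is $0$. By weak compactness, $z_m-p_m\to0$ weakly. Each $w$ as in (W2) is the norm limit of a subsequence of $(p_m)$, which proves (W2). □

By [DFJP], $W$ is a bounded subset of a reflexive space $R$ continuously included in $E$. Countably many elements of $E^*$ separate the points of $R$, so $Y:=R^*$ and $R$ are separable. We renorm $R$ so that the norms of $R$ and $Y$, both written $|\cdot|$, are locally uniformly rotund [DGZ, Chapter II], and so that $\|\cdot\|\le|\cdot|$ on $R$.

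The weak topologies of $R$ and $X$ agree on bounded subsets of $R$. The restrictions of the $f_m$ form a weakly null sequence in $B_Y$. Until the proof of Proposition 4, conjugates and subdifferentials refer to the pair $(Y,R)$.

Let $g:Y\to\mathbb R$ be convex and Lipschitz. Call a sequence $(a_n)$ in $R$ *minimizing for $(g,y)$* if $g^*(a_n)-\langle y,a_n\rangle\to-g(y)$. We use four standard facts.

- If $y_n\to y$ and $a_n\in\partial g(y_n)$, then $(a_n)$ is minimizing for $(g,y)$.
- If $\partial g(y)=\{a\}$, all minimizing sequences tend weakly to $a$.
- The function $g$ is Fréchet differentiable at $y$ if and only if all minimizing sequences converge in norm [AR].
- A minimizing sequence for $(g,y)$ is minimizing for $(\hat g,\hat y)$ whenever
$$g(y+t)-g(y)\le\hat g(\hat y+t)-\hat g(\hat y)\quad\text{for all }t\in Y.\tag{2}$$

Say that $g$ is *one-sided at $y$* if $\liminf\langle f_{m_n},a_n\rangle\ge0$ whenever $(a_n)$ is minimizing for $(g,y)$ and $m_n\to\infty$. We call $g$ *one-sided* if this holds at every $y$. The property holds at points of Fréchet differentiability, and it passes from $(\hat g,\hat y)$ to $(g,y)$ under (2).

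**Lemma 2.** *Let $s$ be a selection of $\partial g$. If $\liminf\langle f_{m_n},s(y_n)\rangle\ge0$ whenever $y_n\to y$ and $m_n\to\infty$, then $g$ is one-sided at $y$. In particular, a sum of two one-sided functions is one-sided.*

**Proof.** Let $\varepsilon_n=g^*(a_n)-\langle y,a_n\rangle+g(y)\to0$. Take $t_n>0$ with $t_n\to0$ and $\varepsilon_n/t_n\to0$, and put $y_n=y-t_nf_{m_n}$. Then
$$g(y)-\varepsilon_n-t_n\langle f_{m_n},a_n\rangle\le g(y_n)\le g(y)-t_n\langle f_{m_n},s(y_n)\rangle .$$
Hence $\langle f_{m_n},a_n\rangle\ge\langle f_{m_n},s(y_n)\rangle-\varepsilon_n/t_n$. For a sum, use the sum of two selections. □

The function $k(y)=(1+|y|^2)^{1/2}$ is convex, $1$-Lipschitz and Fréchet differentiable. Its Bregman distance
$$D(y,v)=k(y)-k(v)-\langle y-v,\nabla k(v)\rangle$$
satisfies
$$D(y_n,y)/k(y_n)\to0\ \text{ or }\ D(y,y_n)\to0\quad\Longrightarrow\quad y_n\to y.\tag{3}$$
To see this, let $\nu(y)=(1,y)/k(y)$, a unit vector in the locally uniformly rotund space $\mathbb R\oplus_2Y$, and let $\nu^*(y)$ be its norming functional. Then $D(y,v)=k(y)\big(1-\langle\nu(y),\nu^*(v)\rangle\big)$. In either case of (3), the norm of $\nu(y_n)+\nu(y)$ tends to $2$. So $\nu(y_n)\to\nu(y)$, and $y_n\to y$.

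Let $(e_l)$ be dense in $B_Y$ and put $\psi(x)=\sum_l2^{-l}\langle e_l,x\rangle^2$. This function is strictly convex and weakly continuous on $W$. Define
$$G(y)=\max_{w\in W}\big(\langle y,w\rangle-\psi(w)\big)+k(y).$$
The maximizer $w(y)$ is unique and depends norm-to-weak continuously on $y$, and $w(0)=0$. The function $G$ is Lipschitz and Gâteaux differentiable, with $\nabla G(y)=w(y)+\nabla k(y)$. It is one-sided by (W1) and Lemma 2. The sets
$$\Gamma_j=\{y\in Y:\|w(y)\|\le1-2^{-j}\},\qquad j\ge1,$$
are closed, increase with $j$, and contain $0$.

Given a family $\mathcal A$ of closed subsets of $Y$, we write $y_n\to_{\mathcal A}y$ if $y_n\to y$ and each member of $\mathcal A$ containing $y$ contains $y_n$ for all large $n$.

**Lemma 3.** *Let $Z\subset Y$ be closed and let $\Gamma$ be one of the $\Gamma_j$. There are a one-sided convex Lipschitz function $h$, a selection $\sigma$ of $\partial h$, and a countable family $\mathcal A$ of closed sets such that:*

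*(a) $y_n\to_{\mathcal A}y$ implies $\sigma(y_n)\to\sigma(y)$ weakly;*

*(b) if $y_n\in\Gamma\setminus Z$ and $y_n\to y\in Z$, there are $m_n\to\infty$ with $\langle f_{m_n},\sigma(y_n)\rangle\ge\delta/2$.*

**Proof.** If $\Gamma\subset Z$, take $h=G$. Assume now that $\Gamma\setminus Z\neq\emptyset$.

*Localization.* Let $v\in\Gamma\setminus Z$. By (3), there is $c_v\in(0,\delta/8]$ with $D(y,v)\ge5c_vk(y)$ for all $y\in Z$. Let $B_v$ be a closed ball of $R$, centered at $\nabla G(v)$ and of positive radius at most $c_v$, on which $G^*\ge G^*(\nabla G(v))-c_v$. Set
$$G_v(y)=\max_{a\in B_v}\big(\langle y,a\rangle-G^*(a)\big).$$
Then $G_v\le G$, with equality at $y$ when $\nabla G(y)\in B_v$. Moreover,
$$G_v(y)\le\langle y,w(v)\rangle-\psi(w(v))+k(y)-D(y,v)+2c_vk(y).\tag{4}$$

Let $a$ be a maximizer in the definition of $G_v(y)$. The sum rule gives $y=\hat y+\zeta$, with $\hat y\in\partial G^*(a)$ and $\zeta$ normal to $B_v$ at $a$. Therefore $G_v(y+t)\le G(\hat y+t)+\langle\zeta,a\rangle$ for all $t$, with equality at $t=0$. By (2), $G_v$ is Gâteaux differentiable and one-sided. Its gradient takes values in $B_v$.

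Since $R$ is separable, there is a sequence $(v_\alpha)_{\alpha\ge1}$ in $\Gamma\setminus Z$, possibly with repetitions, such that the balls $B_{v_\alpha}$ cover $\nabla G(\Gamma\setminus Z)$.

*Displacements.* Fix $\alpha$ and write $v=v_\alpha$, $c=c_v$, $w=w(v)$. Choose $L\ge\alpha$ such that $|\langle f_l,w\rangle|\le1/\alpha$ and $2^{-l}\delta\le1/\alpha$ for $l>L$. By (W2), $z_m\to w$ weakly along an infinite set of indices. After discarding finitely many of them, these indices satisfy
$$m\ge\alpha,\qquad\psi(z_m)\le\psi(w)+c,\qquad|\langle f_m,\nabla k(v)\rangle|\le\delta/8,$$
$$|\langle e_l,z_m-w\rangle|\le1/\alpha,\qquad|\langle f_l,z_m-w\rangle|\le1/\alpha\qquad(l\le L).$$
Mazur's lemma gives a finite set $I_\alpha$ of such indices and a vector $\rho$, with $|\rho|\le\min\{c,1/\alpha\}$, such that $w+\rho\in\operatorname{co}\{z_m:m\in I_\alpha\}$. The vectors $u=z_m-w-\rho$, $m\in I_\alpha$, have $0$ in their convex hull. Each of them satisfies
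$$|\langle e_l,u\rangle|\le2/\alpha\quad(l\le\alpha),\qquad\langle f_l,u\rangle\ge-3/\alpha\quad(\text{all }l),\tag{5}$$
$$\langle f_m,a+u\rangle\ge\delta/2\qquad(a\in B_v),\tag{6}$$
$$G_v(y)+\langle y,u\rangle\le G(y)-D(y,v)+4ck(y)<G(y)\qquad(y\in Z).\tag{7}$$
Here (5) uses (W1) for $l>L$. For (6), write $a+u=z_m+\nabla k(v)+(a-\nabla G(v))-\rho$. Inequality (7) follows from (4).

*The function and the selection.* Enumerate the pairs $(\alpha,m)$, $m\in I_\alpha$, by $i=1,2,\dots$. Denote the corresponding index, vector and localized function by $m(i)$, $u_i$ and $G_i$. Then $m(i)\to\infty$. The sequence $(u_i)$ is bounded, and it is weakly null by (5). Put
$$h_i=G_i+\langle\cdot,u_i\rangle,\qquad h=\max\{G,\ \sup_ih_i\},\qquad A_i=\{h_i=h\},\qquad\mathcal A=\{A_i:i\ge1\}.$$
The $h_i$ are one-sided and have a common Lipschitz constant.

Let $i(y)$ be the least $i$ with $y\in A_i$, or $\infty$ if there is none. Since $\limsup_ih_i(y)\le G(y)$, we have $h(y)=G(y)$ when $i(y)=\infty$. With the conventions $h_\infty=G_\infty=G$ and $u_\infty=0$, the formula $\sigma(y)=\nabla h_{i(y)}(y)$ therefore defines a selection of $\partial h$.

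By (7), $i(y)=\infty$ on $Z$. On the other hand, $i(y)<\infty$ on $\Gamma\setminus Z$. Indeed, for $y\in\Gamma\setminus Z$ some $\alpha$ has $G_{v_\alpha}(y)=G(y)$, and one of the associated vectors $u$ has $\langle y,u\rangle\ge0$. So some $h_i(y)\ge G(y)$, and the supremum defining $h(y)$ is attained at a finite index.

Suppose that $y_n\to y$ and $i_n:=i(y_n)\to\infty$, the value $\infty$ being allowed. The vectors $b_n=\sigma(y_n)-u_{i_n}=\nabla G_{i_n}(y_n)$ satisfy
$$\langle y_n,b_n\rangle-G^*(b_n)=h(y_n)-\langle y_n,u_{i_n}\rangle\longrightarrow h(y)\ge G(y).$$
So $(b_n)$ is minimizing for $(G,y)$. Hence $\sigma(y_n)\to\nabla G(y)$ weakly. By (5), we also have $\liminf\langle f_{l_n},\sigma(y_n)\rangle\ge0$ for every sequence $l_n\to\infty$.

If instead $i_n$ is a finite constant $i$, the last inequality holds because $h_i$ is one-sided. Passing to subsequences and applying Lemma 2, we find that $h$ is one-sided.

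If $y_n\to_{\mathcal A}y$, then $i(y_n)\to i(y)$ in $\mathbb N\cup\{\infty\}$, since the $A_i$ are closed. The preceding observation, or the weak continuity of $\nabla h_{i(y)}$ when $i(y)$ is finite, gives (a). In the situation of (b), the indices $i(y_n)$ are finite and tend to $\infty$, so (6) applies with $m_n=m(i(y_n))$. □

The next lemma removes the points of nondifferentiability outside a prescribed closed set. It uses the series device familiar from renorming theory [DGZ].

**Lemma 4.** *Let $h$ be convex, Lipschitz and one-sided, and let $\Gamma\subset Y$ be nonempty and closed. There is a one-sided convex Lipschitz function $g$, Fréchet differentiable at every point outside $\Gamma$, such that $\partial h(y)+\nabla k(y)\subset\partial g(y)$ for $y\in\Gamma$.*

**Proof.** The function $k_\Gamma=k-\inf_{v\in\Gamma}D(\cdot,v)$ is a supremum of affine minorants of $k$. By (3), it equals $k$ exactly on $\Gamma$. Put
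$$h_+=h+k,\qquad h_-=h+\tfrac12(k+k_\Gamma),$$
and let $M$ be a Lipschitz constant for both. For a dense sequence $(t_n)$ in $Y$, define on $R$
$$p_n(a)=\langle t_n,a\rangle-h_-(t_n)+\frac{|a|^2-M^2}{n},\qquad\varphi_n=\max\{h_+^*,p_n\},\qquad\varphi=\sum_{n\ge1}2^{-n}\varphi_n .$$
On $MB_R$ we have $\sup_np_n=h_-^*$, and outside this ball $h_+^*=h_-^*=+\infty$. Hence $h_+^*\le\varphi\le h_-^*$, and $\varphi$ is proper, convex and lsc. The function $g=\varphi^*$ is Lipschitz and satisfies $h_-\le g\le h_+$.

On $\Gamma$ these three functions coincide. So for $y\in\Gamma$ we have $\partial g(y)\supset\partial h_-(y)\supset\partial h(y)+\nabla k(y)$, and $g$ is one-sided at $y$ by (2).

Now let $y\notin\Gamma$ and $a\in\partial g(y)$. We claim that $h_+^*(a)<h_-^*(a)$. Otherwise both equal $\varphi(a)$, which forces $a\in\partial h_-(y)$. There are then $v_n\in Y$ with
$$h_+(v_n)-\langle v_n,a\rangle\to h_-(y)-\langle y,a\rangle.$$
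Since $h_--\frac12k$ is convex,
$$h_-(v_n)-\langle v_n,a\rangle\ge h_-(y)-\langle y,a\rangle+\tfrac12D(v_n,y).$$
Therefore $h_+(v_n)-h_-(v_n)\to0$ and $D(v_n,y)\to0$. By (3), $h_+(y)=h_-(y)$, which is false. This proves the claim. Fix $n$ with $p_n(a)>h_+^*(a)$.

If $\partial g(y)$ contained a point $b\ne a$, then $\varphi$, and hence $\varphi_n$, would be finite and affine on $[a,b]$. But near $a$ on this segment, $\varphi_n$ equals the strictly convex function $p_n$. Thus $\partial g(y)=\{a\}$.

A minimizing sequence $(a_l)$ for $(g,y)$ therefore tends weakly to $a$, with $\varphi(a_l)\to\varphi(a)$. Both $\varphi_n$ and the rest of the series are weakly lsc, so $\varphi_n(a_l)\to\varphi_n(a)=p_n(a)$. This gives $\limsup|a_l|\le|a|$, and local uniform rotundity gives $|a_l-a|\to0$. So $g$ is Fréchet differentiable at $y$, and in particular one-sided there. □

**Proof of Proposition 4.** *Step 1: the induction.* For $j\ge1$ we construct a one-sided convex Lipschitz function $g_j$, a selection $s_j$ of $\partial g_j$, and a countable family $\mathcal A_j$ of nonempty closed subsets of $\Gamma_{j+1}$. They will satisfy:

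(P1) $g_j$ is Fréchet differentiable outside $\Gamma_{j+1}$;

(P2) $y_n\to_{\mathcal A_j}y$ implies $s_j(y_n)\to s_j(y)$ weakly.

For $j=1$, apply Lemma 4 to $\Gamma=\{0\}$ and $h=|\langle\cdot,e\rangle|$, where $e\in R\setminus\{0\}$. This $h$ is one-sided because $\operatorname{dom}h^*$ is norm compact. Take any selection $s_1$, and let $\mathcal A_1$ consist of the single set $\{0\}$. Note that $\partial g_1(0)$ is not a singleton.

For $j\ge2$, let $Z_j$ be a member of some $\mathcal A_i$ with $i<j$. Using a fixed enumeration of $\mathbb N\times\mathbb N$, we arrange that every member of every $\mathcal A_i$ occurs as some $Z_j$. Observe that $Z_j\subset\Gamma_j$.

Apply Lemma 3 to $Z_j$ and $\Gamma_{j+1}$, obtaining $h$, $\sigma$ and $\mathcal A$. Then apply Lemma 4 to $h$ and $\Gamma_{j+1}$, obtaining $g_j$. Put $s_j=\sigma+\nabla k$ on $\Gamma_{j+1}$ and $s_j=\nabla g_j$ elsewhere. Let $\mathcal A_j$ consist of $\Gamma_{j+1}$ and its nonempty intersections with the members of $\mathcal A$. Then (P1) and (P2) hold, and so does:

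(P3) if $y_n\in\Gamma_{j+1}\setminus Z_j$ and $y_n\to y\in Z_j$, there are $m_n\to\infty$ with $\liminf\langle f_{m_n},s_j(y_n)\rangle\ge\delta/2$.

Subtract constants so that $g_j(0)=0$, and choose $\theta_j>0$ with $\theta_j\operatorname{Lip}(g_j)\le2^{-j-5}$. Define
$$g=G+\sum_j\theta_jg_j,\qquad s=\nabla G+\sum_j\theta_js_j .$$
Then $g$ is convex and Lipschitz, $s$ is a selection of $\partial g$, and $\partial g(0)$ is not a singleton.

*Step 2: if $y_n\to y$ in $Y$ and $s(y_n)\to x$ in the norm of $X$, then $x=s(y)$.*

Suppose that $y\in Z_j$ for some $j$. We show that $y_n\in Z_j$ for large $n$. Let $q\le j$ be the least index with $y\in\Gamma_q$. By (P1), $s_i(y_n)$ converges in norm for each $i\le q-2$, and so does $\nabla k(y_n)$. The terms with $i\ge q-1$ have total norm at most $2^{-q-3}$.

Thus $w(y_n)$ stays within $2^{-q-3}$ of a sequence that converges in $X$. Since $w(y_n)\to w(y)$ weakly, it follows that
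$$\limsup\|w(y_n)-w(y)\|\le2^{-q-2}.$$
Hence $y_n\in\Gamma_{q+1}\subset\Gamma_{j+1}$ for large $n$.

If $y_n\notin Z_j$ along a subsequence, take $m_n$ from (P3) along that subsequence. The functions $G$ and $g_i$ are all one-sided, and the series defining $s$ converges uniformly. Therefore
$$\liminf\langle f_{m_n},s(y_n)\rangle\ge\theta_j\delta/2>0 .$$
But $s(y_n)\to x\in E$ in norm, so (W1) gives $\langle f_{m_n},s(y_n)\rangle\to0$, a contradiction.

We have shown that $y_n\to_{\mathcal A_i}y$ for every $i$. By (P2), $s(y_n)\to s(y)$ weakly, and so $x=s(y)$.

*Step 3: the function.* Let $J_0$ equal $g^*$ on $s(Y)$ and $+\infty$ on the rest of $X$, and let $J$ be its lsc hull in $X$. The domain of $J$ is bounded. Take $x^*\in X^*$, with restriction $y\in Y$. Then $J-x^*\ge-g(y)$, with equality at $s(y)$. In particular, $J$ is proper and $J^*(x^*)=g(y)$.

Let $x$ be any minimizer of $J-x^*$. There are $y_n\in Y$ with $s(y_n)\to x$ in $X$ and $g^*(s(y_n))-\langle y,s(y_n)\rangle\to-g(y)$. Equivalently,
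$$g(y)-g(y_n)-\langle y-y_n,s(y_n)\rangle\to0 .$$
The left-hand side is at least $D(y,y_n)$, because $s-\nabla k$ is a selection of the subdifferential of the convex function $g-k$. By (3), $y_n\to y$, and Step 2 gives $x=s(y)$. So each tilt of $J$ has exactly one minimizer.

Finally, every $a\in\partial g(0)$ satisfies $J^{**}(a)\le-g(0)=\inf J$. If $J$ were convex, we would have $J=J^{**}$, and $J$ would have several minimizers. Hence $J$ is not convex. □

## 4. Proximal set-valued mappings of lower-semicontinuous functions

Let $f$ be proper, convex, lsc and cofinite on $X$. Let $h:X\to\mathbb R\cup\{+\infty\}$ be lsc, with $\operatorname{dom}f\cap\operatorname{dom}h\ne\emptyset$. In the terminology of [VH], $h$ is *$f$-Tchebychev* if $\operatorname{Prox}^f_h:=M(f+h)$ is single-valued on all of $X^*$. Theorem 2 of [VH] concerns reflexive $X$ and weakly lsc $h$. For lsc $h$ we obtain the following.

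**Corollary 1.** *The space $X$ has (D) if and only if $f+h$ is essentially strictly convex for every such pair with $h$ $f$-Tchebychev. In that case, for each of these pairs, $(f+h)^*$ is Gâteaux differentiable on $X^*$ with gradient $\operatorname{Prox}^f_h$.*

**Proof.** If $h$ is $f$-Tchebychev, then $f+h$ is lsc and adequate. Under (D), Theorem 2 applies, and the proof of Theorem 1 gives $\partial(f+h)^*=M(f+h)$. If (D) fails, take for $h$ the function of Proposition 4, and for $f$ the indicator of a closed ball containing its domain. □

## 5. Some particular spaces

Property (D) is invariant under isomorphisms and passes to closed subspaces. Lemma 1 shows that it is separably determined: by (W1) and (W2), no point of $W$ of norm less than $1$ is a point of continuity.

Schur spaces have (D). A space containing an infinite-dimensional reflexive subspace fails it, since the points of continuity of the unit ball of that subspace lie on the sphere. In particular, Theorem A holds for all lsc functions on a given reflexive space only if the space is finite-dimensional.

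**Proposition 5.** *Suppose that $T:X\to c_0(I)$ is bounded, linear and injective, and that every weakly null sequence $(x_n)$ with $\|Tx_n\|\to0$ is norm null. Then $X$ has (D).*

**Proof.** On a weakly compact set, $T$ is a homeomorphism onto its image for both the weak and the norm topologies. So it suffices to treat $X=c_0(I)$.

If this space fails (D), take $W$ and $\delta$ from Lemma 1. Put $\lambda=(1+2\operatorname{diam}W)^{-1}$ and $\eta=\lambda\delta/8\le1/16$. Start with $w_0=0$ and $I_0=\emptyset$. Given $w_{n-1}\in W$ of norm less than $1$ and a finite set $I_{n-1}$, (W1) and (W2) provide $v_n=\lambda(z_m-w_{n-1})$ with
$$4\eta\le\|v_n\|\le\tfrac12,\qquad|v_n|\le2^{-n}\eta\ \text{ on }I_{n-1}.$$
Put $w_n=w_{n-1}+v_n\in W$ and $I_n=I_{n-1}\cup\{t:|w_n(t)|>\eta\}$. Then $\|w_n\|\le\frac12+2\eta<1$, so the induction continues.

A coordinate $t_n$ at which $|v_n|$ is largest lies in $I_n\setminus I_{n-1}$, and $|w_l(t_n)|\ge2\eta$ for all $l\ge n$. A weak cluster point of $(w_n)$ would therefore not belong to $c_0(I)$, contrary to the weak compactness of $W$. □

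**Remark 1.** Besides $c_0(I)$, Proposition 5 covers the Lorentz sequence spaces $d(w,1)$, with $T$ the inclusion into $c_0$. Indeed, a normalized block sequence of $d(w,1)$ whose coefficients tend to $0$ has a subsequence equivalent to the basis of $\ell_1$ [LT, Proposition 4.e.3]. These spaces are not Schur spaces.

**Remark 2.** Property (D) is strictly stronger than the absence of infinite-dimensional reflexive subspaces. Consider the Lorentz space $\Lambda_\phi$ on $[0,1]$, with $\phi(t)=(\log(e^2/t))^{-1/4}$.

Its norm is order continuous, so $K=\{x:|x|\le1\}$ is weakly compact. If $r_n$ are the Rademacher functions and $x\in K$, then $x+(1-|x|)r_n\in K$ tends weakly to $x$ and stays at distance $\|1-|x|\|$ from it. All points of continuity of $K$ therefore satisfy $|x|=1$, and (D) fails.

By [AHS], an inclusion between rearrangement invariant spaces on $[0,1]$ is strictly singular if it is disjointly strictly singular and the smaller space does not contain the closure of $L^\infty$ in $\exp L^2$. For $\Lambda_\phi\subset L^1$, the first condition follows from $t/\phi(t)\to0$ and the second from $\phi(t)(\log(e^2/t))^{1/2}\to\infty$, as $t\to0$.

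By the Kadec–Pełczyński alternative, every infinite-dimensional closed subspace of $\Lambda_\phi$ then contains a sequence equivalent to a normalized disjoint one. Such a sequence has a subsequence equivalent to the basis of $\ell_1$ [FJT, Theorem 5.1]. Thus $\Lambda_\phi$ has no infinite-dimensional reflexive subspace, although it carries a nonconvex lsc adequate function.

## References

[AHS] S.V. Astashkin, F.L. Hernández and E.M. Semenov, *Strictly singular inclusions of rearrangement invariant spaces and Rademacher spaces.* Studia Math. 193, 269–283 (2009).

[AR] E. Asplund and R.T. Rockafellar, *Gradients of convex functions.* Trans. Amer. Math. Soc. 139, 443–467 (1969).

[BBC] H.H. Bauschke, J.M. Borwein and P.L. Combettes, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces.* Commun. Contemp. Math. 3, 615–647 (2001).

[BR] A. Brøndsted and R.T. Rockafellar, *On the subdifferentiability of convex functions.* Proc. Amer. Math. Soc. 16, 605–611 (1965).

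[BS] I. Bardamov and Y. Skvortsov, *Nonconvex Chebyshev sets in real Hilbert spaces.* arXiv:2612.13653 (2026).

[CHP] R. Correa, A. Hantoute and P. Pérez-Aros, *On the Klee–Saint Raymond's characterization of convexity.* SIAM J. Optim. 26, 1312–1321 (2016).

[DFJP] W.J. Davis, T. Figiel, W.B. Johnson and A. Pełczyński, *Factoring weakly compact operators.* J. Funct. Anal. 17, 311–327 (1974).

[DGZ] R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces.* Longman (1993).

[Du] L.E. Dubins, *On extreme points of convex sets.* J. Math. Anal. Appl. 5, 237–244 (1962).

[FJT] T. Figiel, W.B. Johnson and L. Tzafriri, *On Banach lattices and spaces having local unconditional structure, with applications to Lorentz function spaces.* J. Approx. Theory 13, 395–412 (1975).

[LT] J. Lindenstrauss and L. Tzafriri, *Classical Banach spaces I.* Springer (1977).

[MW] W.B. Moors and S.J. White, *James' weak compactness theorem: an exposition.* arXiv:1705.06406 (2017).

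[Po] E.T. Poulsen, *A simplex with dense extreme points.* Ann. Inst. Fourier 11, 83–87 (1961).

[Pr] J.D. Pryce, *Weak compactness in locally convex spaces.* Proc. Amer. Math. Soc. 17, 148–155 (1966).

[RS] T. Ruf and B. Schmidt, *Unique minimizers and the representation of convex envelopes in locally convex vector spaces.* arXiv:2108.05619 (2021).

[SR] J. Saint Raymond, *Weak compactness and variational characterization of the convexity.* Mediterr. J. Math. 10, 927–940 (2013).

[St] C. Stegall, *Optimization of functions on certain subsets of Banach spaces.* Math. Ann. 236, 171–176 (1978).

[VH] M. Volle and J.-B. Hiriart-Urruty, *A characterization of essentially strictly convex functions on reflexive Banach spaces.* Nonlinear Anal. 75, 1617–1622 (2012).

[VHZ] M. Volle, J.-B. Hiriart-Urruty and C. Zălinescu, *When some variational properties force convexity.* ESAIM Control Optim. Calc. Var. 19, 701–709 (2013).

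[VZ] M. Volle and C. Zălinescu, *Strongly adequate functions on Banach spaces.* arXiv:1203.1145 (2012).
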